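# QUASICONCAVE WEIGHTED SUMS OF BICRITERIA FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The ordering cone of a bicriteria problem describes the trade-offs accepted by the decision maker, and it is seldom known exactly. It is then natural to ask for which cones a given objective function is generalized concave.

Cambini [3] proved that a continuous bicriteria function $f$ is $(C,C)$-quasiconcave if and only if $d^Tf$ is quasiconcave for the two extreme vectors $d$ of the polar cone $C^+$. All the cones are therefore governed by the single set

$$D(f)=\{d\in\Re^2:\ d^Tf \text{ is quasiconcave}\}.$$

Related reductions to extreme vectors can be found in [1, 8, 9]; in all of them the cone is fixed. The quasiconcavity of a sum is well understood when the criteria depend on separate variables [5, 6]. The question of which sets can occur as $D(f)$ does not seem to have been considered.

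The aim of this paper is to answer it for continuous functions which are defined on an open convex set and have an open image. We will prove that the sets $D(f)$ are exactly the closed cones $D$ which obey one rule:

> whenever $d^1,d^2\in D$ are linearly independent, the part of $D$ lying strictly between $-d^1$ and $-d^2$ is convex.

Equivalently, they are the solution sets of systems of homogeneous cubic inequalities. Thus four quasiconcave weighted sums can force a whole interval of others, and every implication among ordering cones, within this class of functions, is determined.

For twice differentiable functions of two variables the appearance of cubic forms is classical; in web geometry it shows that four foliations determine a projective structure [7]. What is new here is that the rule holds without any differentiability, and that it is the only restriction.

Finally, we will show that the convexity property behind the rule fails for three criteria. For $C^2$ functions with independent gradients it survives, with any number of criteria, as convexity in the *reciprocal* weights.

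## 2. Definitions and preliminary results

From now on $S\subseteq\Re^n$ is a nonempty open convex set. An *ordering cone* is a closed, convex, pointed cone $C\subset\Re^2$ with nonempty interior $C^{00}$. Its positive polar $C^+$ is generated by two linearly independent extreme vectors $d^1,d^2$.

A function $f:S\to\Re^2$ is said to be:

- *$(C,C)$-quasiconcave* if $f(z')\in f(z)+C$ implies $f(z+\lambda(z'-z))\in f(z)+C$ for all $\lambda\in(0,1)$;
- *$C^+$-quasiconcave* if $d^1,d^2\in D(f)$;
- *polarly $C$-quasiconcave* if $C^+\subseteq D(f)$.

A point $z\in S$ is *weakly efficient* if there is no $z'\in S$ with $f(z')\in f(z)+C^{00}$. If $f(S)$ is open, there are no weakly efficient points, whatever the ordering cone. Since pointwise limits preserve quasiconcavity, $D(f)$ is a closed cone, in general not convex.

We will use two known results.

**Theorem 2.1** [3, Theorem 3.1] A continuous function $f:S\to\Re^2$ is $(C,C)$-quasiconcave if and only if it is $C^+$-quasiconcave.

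**Theorem 2.2** [4] Let $g:S\to\Re$ be of class $C^2$ with $\nabla g\ne0$ on $S$. Then $g$ is quasiconcave if and only if $h^T\nabla^2g(z)h\le0$ whenever $z\in S$ and $\nabla g(z)^Th=0$.

The next lemma takes the place of second derivatives when $g$ is only continuous. Each level of $g$ is moved along a supporting hyperplane, much as in Brenier's transport-collapse scheme [2]. Points of $S$ are written $(x,y)\in\Re\times\Re^{n-1}$, and $dG$ is the Stieltjes measure of a monotone function $G$.

**Lemma 2.1** Let $g:S\to\Re$ be continuous and quasiconcave, and set $G(x)=g(x,0)$. Suppose that $G$ is defined on $I=[\alpha,\beta]$ and at a point $x^*$ with $G(x^*)>\max_IG$. Then $G$ is monotone on $I$, and there is a bounded Borel function $a:I\to\Re^{n-1}$ such that:

i) for all $x\in I$ and $(\xi,y)\in S$,
$$g(\xi,y)>G(x)\ \Rightarrow\ (x^*-x)\,(\xi-x-a(x)^Ty)>0;\tag{2.1}$$

ii) for every nonnegative $\varphi\in C_c^\infty(\alpha,\beta)$, as $y\to0$,
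$$\int\varphi(x)[g(x,y)-G(x)]\,dx\le-\int\varphi\,(a^Ty)\,dG-\frac12\int\varphi'\,(a^Ty)^2\,dG+O(|y|^3).\tag{2.2}$$

*Proof* The statement is invariant under the reflection $x\to-x$, so we may assume $x^*>\beta$. For $x<x'$ in $I$ we have $G(x')\ge\min\{G(x),G(x^*)\}=G(x)$, so that $G$ is nondecreasing.

For $x\in I$, the open convex set $\{g>G(x)\}$ omits $(x,0)$. It contains a ball with centre $(x^*,0)$ and radius $\varepsilon>0$ independent of $x$. Separating it from $(x,0)$, we get a unit vector $(\eta_0,\eta)$ such that $\eta_0(\xi-x)+\eta^Ty>0$ on this set. The ball gives $\eta_0(x^*-x)\ge\varepsilon$. Hence $a=-\eta/\eta_0$ satisfies (2.1), and $|a|\le(x^*-\alpha)/\varepsilon$.

The pairs $(x,a)$ which satisfy (2.1) and this bound form a compact set. Indeed, (2.1) passes to the limit as a weak inequality, which is then strict because $\{g>G(x)\}$ is open. The lexicographically least $a$ is therefore a Borel function of $x$, and i) is proved.

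Set $T(x)=x+a(x)^Ty$. Take $y$ so small that $I\times\{y\}\subset S$ and $T(\beta)$ lies to the right of the support of $\varphi$. Let $\xi$ belong to this support. Condition (2.1) at $x=\beta$ gives $g(\xi,y)\le G(\beta)$. Since $G$ is continuous, a second use of (2.1) gives

$$g(\xi,y)-G(\alpha)\le dG\{x\in I:G(x)<g(\xi,y)\}\le dG\{x\in I:T(x)<\xi\}.$$

On the other hand $G(\xi)-G(\alpha)=dG\{x\in I:x<\xi\}$. Subtract, multiply by $\varphi(\xi)$ and integrate. With $\Psi(s)=\int_s^\infty\varphi$, Fubini's theorem shows that the left side of (2.2) is at most

$$\int_I[\Psi(x+a(x)^Ty)-\Psi(x)]\,dG(x).$$

Since $a$ is bounded, Taylor's formula for $\Psi$ yields (2.2). ❑

## 3. Relationships among the weights in the bicriteria case

Let $f$ be $(C,C)$-quasiconcave. We study the weights $d\in C^+$ for which $d^Tf$ is quasi*convex*, that is, $-d\in D(f)$. The following examples show that they need not form a convex set if there are weakly efficient points, or if boundary weights are admitted. In both of them $C=\Re^2_+$.

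**Example 3.1** Let $f(x)=(x-x^2,\,-x-x^2)$ on $(-1/4,1/4)$. Both components are concave and every point is weakly efficient. For $\lambda\in(0,1)$, the sum $\lambda f_1+(1-\lambda)f_2=(2\lambda-1)x-x^2$ is quasiconvex if and only if $\lambda\le1/4$ or $\lambda\ge3/4$.

**Example 3.2** Let $f(x,y)=(\log x,\log y)$ for $x,y>0$. There are no weakly efficient points, and each component is both quasiconcave and quasiconvex. However, $f_1+f_2$ is not quasiconvex.

These are the only obstacles.

**Theorem 3.1** Let $f:S\to\Re^2$ be continuous and $(C,C)$-quasiconcave, with no weakly efficient point in the open convex set $S$. Then the set
$$\{d\in\operatorname{int}C^+:\ d^Tf\text{ is quasiconvex}\}$$
is convex.

*Proof* By Theorem 2.1, $u=(d^1)^Tf$ and $v=(d^2)^Tf$ are quasiconcave. Let $0<t_1<t_0<t_2$ and $w_j=u+t_jv$, and let $w_1,w_2$ be quasiconvex. We have to show that $w_0$, which is a convex combination of $w_1$ and $w_2$, is quasiconvex. Suppose that it is not.

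*Step 1: choice of a segment.* Denote by $U,V,W_j$ the restrictions of $u,v,w_j$ to the axis $y=0$. We can choose affine coordinates so that $[0,1]\times\{0\}\subset S$ and
$$W_0(x_0)>M:=\max\{W_0(0),W_0(1)\}$$
for some $x_0\in(0,1)$. By continuity there is an interval $I=[\alpha,\beta]\subset(0,1)$, containing $x_0$, such that
$$W_0>M\text{ on }I,\qquad W_0(\alpha)=W_0(\beta)<W_0(x_0).\tag{3.1}$$

Let $x\in I$. At each of the endpoints $0$ and $1$, at least one of $W_1,W_2$ is smaller than at $x$. By quasiconvexity, neither function is smaller at both endpoints. Hence either
$$W_1(0)<W_1(x)\le W_1(1),\qquad W_2(0)\ge W_2(x)>W_2(1),\tag{3.2}$$
or the same holds with $0$ and $1$ exchanged. Since
$$(t_2-t_1)U=t_2W_1-t_1W_2,\qquad (t_2-t_1)V=W_2-W_1,$$
condition (3.2) implies
$$U(0)<U(x)<U(1),\qquad V(0)>V(x)>V(1).\tag{3.3}$$
The alternative is thus decided by the sign of $U(1)-U(0)$. Reversing the segment if necessary, we may assume (3.2) and (3.3) for all $x\in I$.

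Lemma 2.1 now applies to $u$ and $-w_2$ with $x^*=1$, and to $v$ and $-w_1$ with $x^*=0$. In particular, on $I$ the functions $U,W_1$ are nondecreasing and $V,W_2$ are nonincreasing. Let $a,b,c_1,c_2$ be the Borel functions associated with $u,v,-w_1,-w_2$ respectively.

For $x\in I$ the point $(x,0)$ is not weakly efficient, so there is $(\xi,y)\in S$ with $u(\xi,y)>U(x)$ and $v(\xi,y)>V(x)$. By (2.1), $a(x)^Ty<\xi-x<b(x)^Ty$. Therefore
$$a(x)\ne b(x)\qquad\forall x\in I.\tag{3.4}$$

*Step 2: two monotone densities.* Fix $j\in\{1,2\}$ and add the inequalities (2.2) for $u,v,-w_j$ with coefficients $1,t_j,1$. The left sides add up to zero. Hence, on the right, the part which is linear in $y$ vanishes and the quadratic part is nonnegative.

The first fact gives the identity of measures on $(\alpha,\beta)$
$$a\,dU+t_jb\,dV=c_j\,dW_j.\tag{3.5}$$
Summing the second over an orthonormal basis of $\Re^{n-1}$, we get $\int\varphi'\,d\nu_j\le0$ for every nonnegative test function $\varphi$, where
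$$d\nu_j=|a|^2dU+t_j|b|^2dV-|c_j|^2dW_j.$$
So the distributional derivative of $\nu_j$ is nonnegative. This means that
$$d\nu_j=N_j(x)\,dx,\quad\text{with }N_j\text{ nondecreasing on }(\alpha,\beta).\tag{3.6}$$

*Step 3: computation of the densities.* From $dW_1\ge0\ge dW_2$ we obtain $dV=-r\,dU$, with a Borel function $r$ such that $1/t_2\le r\le1/t_1$. Then $dW_j=(1-t_jr)\,dU$ for $j=0,1,2$; in particular $dU\neq0$, by (3.1).

For $j=1,2$, identity (3.5) becomes
$$a-t_jrb=(1-t_jr)c_j\qquad dU\text{-a.e.}$$
By (3.4) the factor $1-t_jr$ is nonzero $dU$-a.e. It is therefore positive for $j=1$ and negative for $j=2$. Eliminating $c_j$, we find
$$d\nu_j=-\frac{t_jr\,|a-b|^2}{1-t_jr}\,dU.\tag{3.7}$$

The coefficient in (3.7) is nonzero $dU$-a.e., so (3.6) shows that $U$ is absolutely continuous. The same then holds for $V$ and all the $W_j$. Moreover $N_1\le0\le N_2$, and the three sets
$$\{N_1<0\},\qquad\{U'>0\},\qquad\{N_2>0\}$$
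have positive measure and coincide up to null sets. By monotonicity the first is an initial subinterval of $(\alpha,\beta)$ and the last is a final one. Hence $N_1<0<N_2$ on all of $(\alpha,\beta)$, and $U'>0$ a.e.

It follows that both functions $h_j=-t_j/N_j$ are nondecreasing. By (3.6) and (3.7),
$$W_j'=\rho\,h_j\ \text{ a.e. for } j=1,2,\qquad\text{where }\rho=r\,|a-b|^2(U')^2>0\ \text{ a.e.}$$
The factor $\rho$ does not depend on $j$. Taking a convex combination, we get $W_0'=\rho h$ a.e. with $h$ nondecreasing. The absolutely continuous function $W_0$ is then monotone on $I$, or first nonincreasing and afterwards nondecreasing. This contradicts (3.1). ❑

As a consequence, polar quasiconcavity can in some cases be added to the equivalence of Theorem 2.1.

**Corollary 3.1** Let $f:S\to\Re^2$ be continuous with open image, and let $-f$ be $(C,C)$-quasiconcave. Let $K$ be an ordering cone with $C\setminus\{0\}\subset K^{00}$. Then $f$ is $(K,K)$-quasiconcave if and only if it is polarly $K$-quasiconcave.

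*Proof* The extreme vectors of $K^+$ belong to $\operatorname{int}C^+$. Apply Theorem 2.1 to $f$ and Theorem 3.1 to $-f$. ❑

## 4. Characterization of the sets of quasiconcave weights

Let $f$ be a $C^2$ function on $S\subseteq\Re^2$ with nonsingular Jacobian, and let $g=d^Tf$. For each $z\in S$ the expression
$$c_z(d)=\big(g_y^2g_{xx}-2g_xg_yg_{xy}+g_x^2g_{yy}\big)(z)$$
is a cubic form in $d=(d_1,d_2)$. By Theorem 2.2,
$$D(f)=\{d:\ c_z(d)\le0\ \ \forall z\in S\}.\tag{4.1}$$

The following two functions will be needed in the proof of the main theorem.

**Example 4.1**

i) For $f=(\log x,\log y)$ we have $c_z(d)=-d_1d_2(d_1+d_2)/(xy)^2$. Hence $D(\pm f)=\{d:\pm d_1d_2(d_1+d_2)\ge0\}$.

ii) Let $f=(\sigma,\tau)$ be the diffeomorphism of $(-1,1)\times\Re$ onto $\Re^2$ whose inverse is
$$x=\tanh\sigma,\qquad y=\sinh\tau/\cosh\sigma.$$
The function $t\sigma+\tau$ is increasing in $y$. Its level curves $y=\sinh(k-t\sigma)/\cosh\sigma$ satisfy
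$$\frac{d^2y}{dx^2}=\frac{(t^2-1)\,y}{(1-x^2)^2}.$$
For $t=\pm1$ they are straight. For any other $t$ they are neither all convex nor all concave. Since $\pm\sigma$ are quasiconcave, $D(f)$ is the union of three distinct lines.

**Theorem 4.1** Let $D\subseteq\Re^2$. Then the following properties are equivalent:

i) $D=D(f)$ for some continuous function $f:S\to\Re^2$ with open image, where $S$ is an open convex subset of some $\Re^n$;

ii) $D$ is a closed cone containing $0$, and for all linearly independent $d^1,d^2\in D$ the set
$$D\cap\{-\mu_1d^1-\mu_2d^2:\ \mu_1,\mu_2>0\}$$
is convex;

iii) $D=\{d:\ c(d)\le0\ \ \forall c\in P\}$ for some set $P$ of real cubic forms on $\Re^2$;

iv) $D=D(f)$ for some $C^\infty$ diffeomorphism $f$ of an open convex subset of $\Re^2$ onto an open subset of $\Re^2$.

*Proof* The implication iv)⇒i) is obvious. To get i)⇒ii), apply Theorem 3.1 to the ordering cone whose polar is generated by $d^1,d^2$.

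*ii)⇒iii).* We identify unit vectors with their angles. Given $\theta_0\notin D$, we look for a cubic form which is positive at $\theta_0$ and nonpositive on $D$.

If $\theta_0$ lies in an open half circle disjoint from $D$, the cube of a linear form will do. Otherwise $\theta_0$ lies in an arc $(\alpha,\beta)$ disjoint from $D$, with $\alpha,\beta\in D$ and $\beta-\alpha<\pi$. Set
$$A=\sup\big(D\cap[\beta,\alpha+\pi)\big),\qquad B=\inf\big(D\cap(\beta+\pi,\alpha+2\pi]\big).$$

We claim that $A+\pi\le B$. If not, the two sets contain angles $\theta_1$ and $\theta_2$, respectively, with $0<\theta_2-\theta_1<\pi$. The opposite arc $(\theta_1-\pi,\theta_2-\pi)$ contains $\alpha$ and $\beta$. Then ii) gives $[\alpha,\beta]\subseteq D$, a contradiction.

The function
$$\sin(\theta-\alpha)\,\sin(\beta-\theta)\,\sin(A-\theta)$$
is the restriction of a cubic form to the unit circle. It is positive exactly on
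$$(\alpha,\beta)\cup(A,\alpha+\pi)\cup(\beta+\pi,A+\pi),$$
and these arcs do not meet $D$.

*iii)⇒iv).* We may take for $P$ the convex cone of all cubic forms which are nonpositive on $D$. If $P=\{0\}$, then $D=\Re^2$ and the identity map works. Otherwise let $\Pi$ be a product of real linear forms, of maximal degree $k\in\{0,1,2,3\}$, which divides every element of $P$. Write $P=\Pi P'$, where $P'$ is a convex cone in the space $F$ of forms of degree $3-k$.

We first show that $P'$ has nonempty interior in $F$. Let $K_\pm$ be the closure of $\{d\in D:|d|=1,\ \pm\Pi(d)>0\}$. Then
$$P'=\{R\in F:\ R\le0\text{ on }K_+,\ R\ge0\text{ on }K_-\}.$$
Take $R_*$ in the relative interior of $P'$. If $R_*(d)=0$ at some $d\in K_+\cup K_-$, then every element of $P'$ vanishes at $d$. For $k<3$ this gives a further common linear factor, and for $k=3$ it gives $P=\{0\}$. Both are impossible. So $R_*$ has no zero on the compact set $K_+\cup K_-$, and it is an interior point of $P'$.

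Since $D(Lf)=(L^T)^{-1}D(f)$ for every nonsingular matrix $L$, we are free to change coordinates in the space of weights. If $\Pi$ has three pairwise independent factors, we may take $\Pi=d_1d_2(d_1+d_2)$. Then $P'$ is a half line or a line, so $D$ is one of $\{\Pi\ge0\}$, $\{\Pi\le0\}$, $\{\Pi=0\}$. These are realized, up to a linear change, by Example 4.1.

In the remaining cases we may assume that $\Pi$ appears in the following table, where $\omega\ne0$ and $e_1,e_2$ is the canonical basis. The table also defines two subspaces $E_1,E_2$ of $\Re^2$.

| $\Pi$ | $1$ | $d_1$ | $d_1d_2$ | $d_1^2$ | $d_1^2\,(d^T\omega)$ |
|---|---|---|---|---|---|
| $E_1$ | $\Re^2$ | $\Re e_1$ | $\Re e_1$ | $\{0\}$ | $\{0\}$ |
| $E_2$ | $\Re^2$ | $\Re^2$ | $\Re e_2$ | $\Re^2$ | $\Re\omega$ |

For $p=(p_1,p_2)$ and $q=(q_1,q_2)$ in $E=E_1\times E_2$, consider the cubic form
$$(d^Tp_1)\,\big(d^T(e_2+q_2)\big)^2+(d^Tp_2)\,\big(d^T(e_1+q_1)\big)^2.\tag{4.2}$$
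In each column of the table it is divisible by $\Pi$. The quotient $R(p,q)\in F$ is continuous in $(p,q)$. The linear map $p\mapsto R(p,0)$ is injective and $\dim E=\dim F$, so it is an isomorphism.

Hence the set $O=\{p\in E:|p|<1,\ R(p,0)\in\operatorname{int}P'\}$ is nonempty, open and convex. Let $(p^i)_{i\ge1}$ be a dense sequence in $O$. By compactness there are numbers $\varepsilon_i\in(0,1/2)$ such that
$$\operatorname{dist}\big(p,[p^i,p^{i+1}]\big)\le\varepsilon_i,\ \ |q|\le\varepsilon_i\quad\Rightarrow\quad R(p,q)\in P'.\tag{4.3}$$

We now build a path which visits all the $p^i$ slowly enough. Fix a smooth $\chi:\Re\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Choose $L_i\ge2\max|\chi'|/\varepsilon_i$, and then positive numbers $s_i\le\varepsilon_i/2$ with $s_{i+1}\le s_ie^{-L_i}/4$. Set
$$\gamma(x)=p^i+\chi\Big(\frac1{L_i}\log\frac{s_i}{2x}\Big)(p^{i+1}-p^i)\qquad\text{for }s_{i+1}/2\le x\le s_i.$$
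These formulas agree on the overlaps and define a smooth map $\gamma=(\gamma_1,\gamma_2):(0,s_1]\to O$. It equals $p^i$ on $[s_i/2,s_i]$. For $x\in[s_{i+1},s_i]$ it varies by at most $\varepsilon_i$ on $[x/2,x]$.

On the open triangle $S=\{(x,y):0<x<s_1,\ x/2<y<x\}$ define
$$f(x,y)=xe_1+ye_2+\int_0^x(x-s)\gamma_1(s)\,ds+\int_0^y(y-s)\gamma_2(s)\,ds.$$
At $z=(x,y)$ the form $c_z$ is (4.2), with
$$p=(\gamma_1(x),\gamma_2(y)),\qquad q=\Big(\int_0^x\gamma_1,\int_0^y\gamma_2\Big),\qquad|q|\le2x.$$
The Jacobian differs from the identity by less than $1/2$ in norm, so $f$ is a diffeomorphism onto an open set. By (4.3), $c_z\in P$ for all $z\in S$. Hence $D\subseteq D(f)$ by (4.1).

Conversely, let $d\notin D$. Some element of $P$ is positive at $d$, and $\operatorname{int}P'$ is dense in $P'$. So there are $\delta>0$ and a nonempty open subset of $O$ on which $\Pi(d)\,R(p,0)(d)>\delta$. This subset contains $p^i$ for infinitely many $i$. At the points $z_i=(s_i,3s_i/4)$, $i\ge2$, we have $p=p^i$, and $q\to0$ as $i\to\infty$. Thus $c_{z_i}(d)>0$ for some $i$, and $d\notin D(f)$. ❑

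Theorem 4.1 determines the implications among ordering cones.

**Corollary 4.1** Let $\mathcal K$ be a family of ordering cones and let $C$ be an ordering cone. Then the following properties are equivalent:

i) every continuous bicriteria function with open convex domain and open image which is $(K,K)$-quasiconcave for all $K\in\mathcal K$ is also $(C,C)$-quasiconcave;

ii) every cubic form which is nonpositive at the extreme vectors of all the cones $K^+$, $K\in\mathcal K$, is nonpositive at the extreme vectors of $C^+$.

*Proof* By Theorem 2.1 only the extreme vectors matter. Since $D(f)$ is defined by cubic inequalities, ii) implies i). If a form $c$ violates ii), a diffeomorphism with $D(f)=\{c\le0\}$ violates i). ❑

**Remark 4.1** Every closed cone contained in $\Re^2_+$ satisfies ii) of Theorem 4.1 trivially. Hence every closed set $T\subseteq[0,1]$, a Cantor set for instance, has the form
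$$T=\{\lambda\in[0,1]:\ \lambda f_1+(1-\lambda)f_2\text{ is quasiconcave}\}$$
for a smooth diffeomorphism $f$. So every closed set of weights between $C^+$-quasiconcavity and polar quasiconcavity occurs. On the other hand, if $f_1,f_2$ are continuous and quasiconvex (for example linear fractional) and $f(S)$ is open, then $T\cap(0,1)$ is an interval, possibly empty, by Theorem 3.1 applied to $-f$.

## 5. More than two criteria

The following example shows that the convexity stated in Theorem 3.1 is peculiar to the bicriteria case.

**Example 5.1** On a small open ball around $0\in\Re^3$ let
$$f(x)=\Big(\frac{x_1}{1-4x_2},\ \frac{x_2}{1+4x_1},\ \frac{x_3}{1-x_3}\Big).$$
The components are linear fractional, hence quasiconcave, and $f$ is a diffeomorphism onto an open set.

Let $d=(1,s,t)$ with $s>1$ and $t>0$. The quadratic part of $d^Tf$ at $0$, restricted to the plane $d^Tx=0$, equals
$$\frac1t\big[(x_1+sx_2)^2-4t(s-1)x_1x_2\big].$$
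It is positive definite if $t(s-1)<s$, and indefinite if $t(s-1)>s$. By continuity and Theorem 2.2, on a sufficiently small ball $d^Tf$ is quasiconvex for $d=(1,2,9/5)$ and for $d=(1,6,1)$. It is not quasiconvex for their midpoint $(1,4,7/5)$.

A cone of positive weights in $\Re^2$ is convex if and only if the cone of the reciprocal weights is convex. In the smooth case, it is this second form of Theorem 3.1 which extends.

**Theorem 5.1** Let $f_1,\dots,f_m:S\to\Re$ be quasiconcave functions of class $C^2$ whose gradients are linearly independent at every point. Then the set
$$M=\Big\{\mu\in\operatorname{int}\Re^m_+:\ \sum_k f_k/\mu_k\text{ is quasiconvex}\Big\}$$
is convex.

*Proof* Since $M$ is a cone, it suffices to show that $\mu=\mu'+\mu''\in M$ whenever $\mu',\mu''\in M$. Fix $z\in S$, and let $H_k$ be the Hessian quadratic form of $f_k$ at $z$. Let $h$ be such that the numbers $\xi_k=\nabla f_k(z)^Th/\mu_k$ have sum zero.

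By independence there is $h'$ with $\nabla f_k(z)^Th'=\mu_k'\xi_k$ for all $k$. Then $h''=h-h'$ satisfies $\nabla f_k(z)^Th''=\mu_k''\xi_k$. Since $\mu',\mu''\in M$, Theorem 2.2 gives
$$\sum_kH_k(h')/\mu_k'\ge0,\qquad\sum_kH_k(h'')/\mu_k''\ge0.$$

For each $k$ we have the identity
$$\frac{H_k(h)}{\mu_k}=\frac{H_k(h')}{\mu_k'}+\frac{H_k(h'')}{\mu_k''}-\frac{H_k(\mu_k''h'-\mu_k'h'')}{\mu_k\mu_k'\mu_k''}.$$
The vector $\mu_k''h'-\mu_k'h''$ is orthogonal to $\nabla f_k(z)$, so $H_k$ is nonpositive at it, by the quasiconcavity of $f_k$. Summing over $k$ we obtain $\sum_kH_k(h)/\mu_k\ge0$. By Theorem 2.2, $\mu\in M$. ❑

**Remark 5.1** For $m\ge3$ we do not know whether Theorem 5.1 holds for functions which are only continuous and have an open image.
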